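# The oracle property in two-way subgroup learning for clustered survival data: a counterexample and two corrected theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Tu, Liu and Zhou group clinical centres and biomarkers in a Cox model through power means of squared distances. Their main theorem asserts that a local optimum equals the oracle estimator with probability tending to one. We show that this equality fails, and give short proofs of two replacements. We assume a fixed number of bounded covariates, finite follow-up, a nondegenerate design, moderate LASSO weights, and few subgroups relative to their sizes. If the number of subgroups is bounded and one subgroup contains two or more clusters of identically distributed subjects, the probability of equality tends to zero. For the replacements we assume separated subgroups and apply the original tuning thresholds to the log partial likelihood per subject. With unsquared distances, exact equality holds. With squared distances, a local optimum recovers both partitions and one refit gives exact equality, under a further tuning condition that is automatic for the harmonic mean. Both results follow from one convexity inequality.

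**Key words and phrases:** Centre-augmented penalty, Cox model, Exact penalty, Oracle property, Subgroup analysis

## 1. Introduction

In a multicentre trial, prognosis may vary between centres, while several biomarkers may modify the treatment effect in the same way. Methods that look for such groups are usually judged against the oracle estimator, which is told the groups in advance.

Ma and Huang (2017) showed that the oracle estimator is a local optimum under a concave pairwise fusion penalty, and Hu et al. (2021) carried this approach to the Cox model. Tang, Xue and Qu (2021) and He, Zhou, Xia and Lin (2023) shrink individual parameters towards unknown centres instead. Exact local oracle results for penalties of this type were obtained by He, Liu, Wang, Zhang and Zhou (2024) and Teng et al. (2026a, 2026b). These last three papers use unsquared $\ell_1$ distances for that purpose.

He, Tu, Liu and Zhou (in press), henceforth HTLZ, proposed the Double Centre-Augmented Penalties Fixed Effect Model (DCAF). Its penalties are power means of *squared* distances (Xu and Lange, 2019). Their main result, Theorem 3, asserts that there is a local optimum $\hat\Theta$ near the true parameter with

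$$P(\hat\Theta=\hat\Theta^{or})\to1. \tag{1.1}$$

We do not prove that theorem as stated, because (1.1) is false in regular models. Our contributions, all under conditions (A1)–(A5) of Section 3, are threefold.

*First*, the probability in (1.1) tends to zero if the number of subgroups is bounded and some subgroup has at least two clusters of identically distributed subjects (Theorem 1). The penalty is differentiable, so two clusters can receive the same estimate only if their scores coincide exactly.

*Second*, (1.1) holds when the distances are not squared, given the separation and tuning condition (3.1) (Theorem 2).

*Third*, for the original penalty, a local optimum recovers both partitions, and (1.1) holds after one refit (Theorem 3). This needs (3.1) and one further tuning condition, which is automatic for the harmonic mean. With a bounded number of subgroups, the optimum is asymptotically equivalent to the oracle even before refitting.

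The underlying principle is classical: exact penalization generally needs a kink whose slope exceeds the Lagrange multiplier (Bertsekas, 1975; Han and Mangasarian, 1979; compare Fan and Li, 2001). We also borrow the convexity method of Andersen and Gill (1982) and Hjort and Pollard (1993), symmetrization by random signs (van der Vaart and Wellner, 1996), and refitting after classification (Su, Shi and Phillips, 2016).

The supplement of HTLZ, which contains their proofs and their conditions (C1)–(C5), was not available to us. We therefore state our own regularity conditions and use none of their results. Example 1 meets every hypothesis printed in their article, so their theorem could survive only if (C1)–(C5) excluded such ordinary models.

Section 2 gives the model and the estimators, Section 3 the results, and Section 4 their limits. All proofs are in the Supplementary Materials below.

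## 2. Methods and Algorithm

There are $n$ clusters of $m$ subjects each, and $N=nm$. For subject $l=(i,j)$ we observe biomarkers $x_l\in\mathbb R^p$, a treatment $w_l$, confounders $z_l\in\mathbb R^q$, the time $\tilde T_l=\min(T_l,C_l)$ and the indicator $\delta_l=I(T_l\le C_l)$. The hazard of $T_l$ is $\lambda_0(t)\exp\{(X\Theta)_l\}$, where

$$(X\Theta)_l=\zeta_i^\top x_l+\eta_i+v_iw_l+w_l\,g^\top x_l+\gamma^\top z_l. \tag{2.1}$$

Here $\theta_i=(\zeta_i,\eta_i,v_i)$ and $\Theta=(\theta_1,\dots,\theta_n,g,\gamma)$. The negative log partial likelihood is $F(X\Theta)$, with the convex function

$$F(f)=\sum_l\delta_l\Big\{\log\sum_{l':\tilde T_{l'}\ge\tilde T_l}\exp(f_{l'})-f_l\Big\},\qquad f\in\mathbb R^N .$$

The true $\theta_i$ are constant on prognostic subgroups $\mathcal G_1,\dots,\mathcal G_{K_1}$ of clusters. The true $g_j$ are constant on predictive subgroups $\mathcal D_1,\dots,\mathcal D_{K_2}$ of biomarkers. The corresponding centres are $\alpha^{sa}_k=(\alpha_{1,k},\alpha_{2,k},\alpha_{3,k})$ and $\alpha_{4,k}$. Put $\alpha=(\alpha^{sa},\alpha_4,\gamma)$, so that $\alpha$ and $\Theta$ share $\gamma$. Let $\psi\alpha$ be the value of $\Theta$ with $\theta_i=\alpha_k^{sa}$ for $i\in\mathcal G_k$ and $g_j=\alpha_{4,k}$ for $j\in\mathcal D_k$. The true parameter is $\Theta_0=\psi\alpha_0$.

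Fix $s<0$. For $\nu\in\{1,2\}$ and centres $a=(a_1,\dots,a_K)$, define

$$h_\nu(u;a)=\Big(\frac1K\sum_{k=1}^K\|u-a_k\|^{\nu s}\Big)^{1/s},$$

with value zero when $u$ is a centre. We minimize

$$Q_\nu(\Theta,\alpha)=F(X\Theta)+P_\nu(\Theta,\alpha)+R(\alpha), \tag{2.2}$$

where

$$P_\nu=N\lambda_1\sum_{i=1}^n h_\nu(\theta_i;\alpha^{sa})+N\lambda_2\sum_{j=1}^p h_\nu(g_j;\alpha_4),\qquad R(\alpha)=\sum_{k,j}\omega_{kj}|\alpha_{1,kj}| .$$

The adaptive LASSO weights $\omega_{kj}\ge0$ (Zou, 2006) may depend on the data and include the tuning parameter $\lambda_3$.

The DCAF criterion is $-Q_2$, except that HTLZ print $\lambda_1,\lambda_2$ where we write $N\lambda_1,N\lambda_2$. Our tuning parameters thus refer to the log partial likelihood per subject. The scale is irrelevant to Theorem 1. If their thresholds are meant on the unnormalized scale, then those in Theorems 2 and 3 are larger than theirs by the factor $N$.

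The oracle estimator is $\hat\Theta^{or}=\psi\hat\alpha^{or}$, where $\hat\alpha^{or}$ minimizes the convex function

$$Q^{or}(\alpha)=F(X\psi\alpha)+R(\alpha)=Q_\nu(\psi\alpha,\alpha).$$

Adding one constant to all $\eta_i$ and all $\alpha_{2,k}$ changes none of these criteria. We therefore take $\alpha_0$ and $\hat\alpha^{or}$ in $\mathcal V=\{\alpha:\sum_kN_k\alpha_{2,k}=0\}$, where $N_k=m|\mathcal G_k|$.

### 2.1 Algorithm

The refitted estimator $\hat\Theta^{re}$ is obtained as follows.

STEP 1. Take a local minimizer $(\hat\Theta,\hat\alpha)$ of $Q_2$.

STEP 2. Assign each $\hat\theta_i$ and each $\hat g_j$ to its nearest estimated centre.

STEP 3. Solve the oracle problem with these assignments in place of the true ones, keeping the same weights.

## 3. Theoretical Properties

Let $I_k$ be the set of subjects in prognostic subgroup $k$, and let $N_{\min}=\min_kN_k$. Put $\alpha^{(k)}=(\alpha_k^{sa},\alpha_4,\gamma)$ and

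$$D_l=\Big(x_l,\ 1,\ w_l,\ w_l\sum_{j\in\mathcal D_1}x_{l,j},\ \dots,\ w_l\sum_{j\in\mathcal D_{K_2}}x_{l,j},\ z_l\Big).$$

Then $(X\psi\alpha)_l=D_l^\top\alpha^{(k)}$ for $l\in I_k$. We use the norm $\|\alpha\|_N^2=\sum_kN_k\|\alpha^{(k)}\|^2$ and the neighbourhoods

$$\mathcal N_\phi=\{\Theta:\ \max_i\|\theta_i-\theta_{0,i}\|\le\phi,\ \max_j|g_j-g_{0,j}|\le\phi,\ \|\gamma-\gamma_0\|\le\phi\}.$$

Limits are taken as $N\to\infty$, with $m$ either bounded or unbounded. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences. Write $\Lambda_0(t)=\int_0^t\lambda_0$. Our conditions are as follows.

- **(A1)** The dimensions $p,q$ are fixed. Subjects are independent, and $T_l$ and $C_l$ are independent given the covariates. The covariates and the coordinates of $\Theta_0$ are uniformly bounded.
- **(A2)** Follow-up ends at $\tau$: $C_l\le\tau$, $P(C_l=\tau\mid x_l,w_l,z_l)\ge c$, and $c\le\Lambda_0(\tau)\le C$.
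- **(A3)** For every $k$, $\sum_{l\in I_k}E(D_lD_l^\top)\succeq cN_kI$.
- **(A4)** $K_1/N_{\min}\to0$.
- **(A5)** $\sum_{(k,j):\,\alpha_{0,1,kj}\ne0}\omega_{kj}^2/N_k=O_p(K_1)$.

Condition (A4) follows from the assumptions $N<N_{\min}^2$ and $K_1=O(N^{1/2-\delta})$ of HTLZ. Condition (A5) holds for $\omega_{kj}=N_{\min}\lambda_3/|\tilde\alpha_{kj}|$ if $\sqrt{N_{\min}}\lambda_3=O(1)$ and the pilot estimates $\tilde\alpha_{kj}$ stay uniformly away from zero on the true support. When $N/N_{\min}$ is bounded, the factor $N_{\min}$ in these weights may be replaced by $N$.

We begin with the oracle. Define the residual vector $r(\Theta)=-\nabla F(X\Theta)$. Let $U=X^\top r(\hat\Theta^{or})$ be the full score at the oracle, with blocks $U_\theta$ and $U_g$ for $(\theta_1,\dots,\theta_n)$ and $g$.

**Proposition 1.** *Under (A1)–(A5), with probability tending to one, $Q^{or}$ has a unique minimizer in $\mathcal V$. Moreover,*

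$$\|\hat\alpha^{or}-\alpha_0\|_N^2=O_p(K_1),\qquad\|U_\theta\|^2=O_p(N),\qquad\|U_g\|^2=O_p(NK_1).$$

The next result shows that the DCAF criterion does not have this estimator as a local optimum.

**Theorem 1.** *Assume (A1)–(A4) with $K_1$ bounded. Suppose some prognostic subgroup contains at least two clusters and its subjects are identically distributed. Let $\check\alpha$ be any estimator with $\|\check\alpha-\alpha_0\|_N=O_p(1)$. Then, with probability tending to one, there are no centres and no $\lambda_1,\lambda_2\ge0$ for which $\psi\check\alpha$ is a stationary point of $Q_2$ as a function of $\Theta$.*

*In particular, if (A5) also holds, every sequence of local minimizers or maximizers of $Q_2$ satisfies $P(\hat\Theta=\hat\Theta^{or})\to0$.*

**Example 1.** Take $p=2$, $q=1$ and $K_1=K_2=2$, with fixed distinct centres and two equal prognostic subgroups of at least two clusters each. Let $(x_l,z_l)$ be uniform on $[-1,1]^3$ and let $w_l$ be an independent fair coin. Take a constant baseline hazard and $C_l=\tau=1$. Then (A1)–(A4) hold.

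The hypotheses printed in Theorems 1–3 of HTLZ hold with $\phi_n=N^{-1/4}$, $\lambda_3=N^{-3/4}$ and sufficiently large $\lambda_1,\lambda_2$. By Theorem 1 above, any root-$N$ consistent oracle violates (1.1). Hence their Theorems 1 and 3 cannot both hold in this model, however the LASSO weights are chosen.

**Remark 1.** For bounded $m$ there is a more direct argument, valid for any weights. The intercepts are unpenalized in $Q^{or}$, so the oracle residuals sum to zero in each subgroup. By (S.4) below, stationarity of $Q_2$ would force them to sum to zero in each *cluster*. But a cluster whose subjects all survive to $\tau$ has a negative sum once any failure is observed in the sample. Under (A1)–(A2), such a cluster and such a failure exist with probability tending to one.

We now turn to the corrected statements. Let $b_1$ and $b_2$ be the smallest distances between two true prognostic centres and between two true predictive centres, with $b_r=\infty$ if $K_r=1$. Put $b=\min(1,b_1,b_2)$. For a constant $c_1>0$ and nonrandom $\phi_n,\lambda_1,\lambda_2$, assume

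$$\sqrt{K_1/N_{\min}}\ll\phi_n\ll b,\qquad\lambda_r>c_1K_r^{1/s}\phi_n^{-1}\quad(r=1,2). \tag{3.1}$$

These are the separation and tuning conditions of HTLZ, on the scale of (2.2), with a lower bound on $\phi_n$ added. Some lower bound is needed for the oracle to lie in $\mathcal N_{\phi_n}$. Write $\kappa_r=\lambda_rK_r^{-1/s}$, so that $\kappa_r>c_1/\phi_n\to\infty$.

**Theorem 2.** *Under (A1)–(A5) and (3.1), with probability tending to one, $\hat\Theta^{or}\in\mathcal N_{\phi_n}$ and $(\hat\Theta^{or},\hat\alpha^{or})$ is a local minimizer of $Q_1$.*

Thus (1.1) holds once the exponent $2s$ is replaced by $s$. For the original exponent we have the following.

**Theorem 3.** *Assume (A1)–(A5), (3.1) and $K_1\lambda_1\ge1$. With probability tending to one, $Q_2$ has a local minimizer $(\hat\Theta,\hat\alpha)$ with $\hat\Theta\in\mathcal N_{\phi_n}$ whose nearest-centre assignments are the two true partitions. For this minimizer,*

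$$P(\hat\Theta^{re}=\hat\Theta^{or})\to1,$$

*and*

$$\max_k\max_{i\in\mathcal G_k}N_k\|\hat\theta_i-\hat\theta_i^{or}\|^2+N\|\hat g-\hat g^{or}\|^2+N\|\hat\gamma-\hat\gamma^{or}\|^2=O_p\Big(\frac1{\kappa_1}+\frac{K_1}{\kappa_2}\Big). \tag{3.2}$$

Since $K_1\lambda_1=\kappa_1K_1^{1+1/s}$, the extra condition holds for large $N$ whenever $s\le-1$ or $K_1$ is bounded. This covers the harmonic mean $s=-1$ that HTLZ recommend.

The right side of (3.2) is $O_p(K_1\phi_n)$. If $K_1\phi_n\to0$, as it does for bounded $K_1$, then any limit law of the oracle's components at the rates $\sqrt{N_k}$ and $\sqrt N$ passes to $\hat\Theta$ without refitting.

## 4. Discussion

The smoothness that makes the DCAF penalty convenient for gradient methods also prevents exact fusion. Exact equality with the oracle can be restored by removing the square or by refitting.

Like (1.1), Theorems 2 and 3 concern the existence of a good local optimum with $K_1,K_2$ known. They do not show that it is global or that an algorithm finds it. We have not treated diverging $p$, and we do not claim that the lower bound on $\phi_n$ is sharp when $K_1$ diverges. The sparsity and asymptotic normality of the oracle itself, the subject of Theorem 2 of HTLZ, are neither used nor reproved here.

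## Supplementary Materials

### S1. Two lemmas

**Lemma 1.** *For every $k$,*

$$h_\nu(u;a)\le K^{-1/s}\|u-a_k\|^\nu. \tag{S.1}$$

*If $\|u-a_{k'}\|\ge t>0$ for all $k'\ne k$, then*

$$h_\nu(u;a)\ge2^{1/s}\min\{K^{-1/s}\|u-a_k\|^\nu,\ t^\nu\}. \tag{S.2}$$

*The function $h_\nu$ is continuous, and $h_2$ is differentiable in $u$ everywhere.*

*Proof.* The mean defining $h_\nu$ is at least $K^{-1}\|u-a_k\|^{\nu s}$. Under the condition on $t$, it is at most $2\max\{K^{-1}\|u-a_k\|^{\nu s},t^{\nu s}\}$. Raising to the power $1/s<0$ gives both bounds. Away from the centres $h_\nu$ is smooth. At a centre, (S.1) gives continuity, and for $\nu=2$ it gives a zero derivative. ∎

Write $H(\Theta)=\nabla^2F(X\Theta)$.

**Lemma 2.** *Assume (A1)–(A4). There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which, for all $\Theta\in\mathcal N_1$:*

*(a) $\|r(\Theta)\|_\infty\le C$ and $0\preceq H(\Theta)\preceq CI$;*

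*(b) $(X\psi d)^\top H(\Theta)(X\psi d)\ge c\|d\|_N^2$ for all $d\in\mathcal V$.*

*In addition, for any bounded function $u\in\mathbb R^N$ of the covariates:*

*(c) $E[\{u^\top r(\Theta_0)\}^2]\le C\,E\|u\|^2$.*

*Proof.* Call a subject a *survivor* if it is censored at $\tau$, and let $\mathcal S$ be the set of survivors. Given its covariates, each subject is a survivor with probability at least $c$, and an observed failure with probability at least $c$. For a small enough $c$, let $\mathcal E$ be the event that

$$\sum_l\delta_l\ge cN,\qquad\sum_{l\in\mathcal S\cap I_k}D_lD_l^\top\succeq cN_kI\quad\text{for all }k.$$

Each entry of the $k$th matrix has variance at most $CN_k$. So (A3) and Chebyshev's inequality give $P(\mathcal E^c)\le C\sum_kN_k^{-1}\le CK_1/N_{\min}\to0$. Since $D_l$ has a coordinate equal to 1, we have $|\mathcal S|\ge cN$ on $\mathcal E$.

Let $(\pi_{ll'})_{l'}$ be the probability vector proportional to $I(\tilde T_{l'}\ge\tilde T_l)\exp\{(X\Theta)_{l'}\}$. Differentiating $F$ gives

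$$r_{l'}=\delta_{l'}-\sum_l\delta_l\pi_{ll'},\qquad u^\top Hu=\sum_l\delta_l\min_{a\in\mathbb R}\sum_{l'}\pi_{ll'}(u_{l'}-a)^2 .$$

Every risk set contains $\mathcal S$, and $X\Theta$ has bounded entries. Hence on $\mathcal E$ we have $\pi_{ll'}\le C/N$ for all $l'$, and $\pi_{ll'}\ge c/N$ for $l'\in\mathcal S$. The upper bound, with $a=0$, proves (a).

For (b), take $u=X\psi d$ and let $\iota$ be the unit vector of the intercept coordinate. Then

$$u^\top Hu\ge c\min_a\sum_{l\in\mathcal S}(u_l-a)^2\ge c\min_a\sum_kN_k\|d^{(k)}-a\iota\|^2=c\|d\|_N^2 .$$

The last minimum is attained at $a=0$ because $d\in\mathcal V$.

For (c), put $y_l(t)=I(\tilde T_l\ge t)\exp\{(X\Theta_0)_l\}$. Under (A1), the processes $M_l(t)=\delta_lI(\tilde T_l\le t)-\int_0^ty_l\,d\Lambda_0$ are orthogonal square-integrable martingales with predictable variations $\int_0^ty_l\,d\Lambda_0$ (Fleming and Harrington, 1991, Chapters 1–2). Let $\bar u(t)$ be the mean of $u$ with weights $y_l(t)$, set to zero if nobody is at risk. Then $u^\top r(\Theta_0)=\sum_l\int_0^\tau(u_l-\bar u)\,dM_l$. Its second moment is

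$$E\int_0^\tau\sum_l(u_l-\bar u)^2y_l\,d\Lambda_0\le E\int_0^\tau\sum_lu_l^2y_l\,d\Lambda_0\le C\,E\|u\|^2 .\qquad∎$$

Since $\|X\psi d\|\le C\|d\|_N$ and $\mathcal N_1$ is convex, part (a) shows that on $\mathcal E$,

$$\|r(\psi\alpha)-r(\psi\alpha')\|\le C\|\alpha-\alpha'\|_N\qquad\text{for }\psi\alpha,\psi\alpha'\in\mathcal N_1. \tag{S.3}$$

### S2. Proof of Proposition 1

Let $Z_1^2=\sum_kN_k^{-1}\|\sum_{l\in I_k}D_lr_l(\Theta_0)\|^2$, and let $Z_2^2$ be the sum in (A5). By Lemma 2(c) and (A5), $Z=Z_1+Z_2=O_p(\sqrt{K_1})$. The Cauchy–Schwarz inequality gives

$$r(\Theta_0)^\top X\psi d\le Z_1\|d\|_N,\qquad R(\alpha_0+d)-R(\alpha_0)\ge-Z_2\|d\|_N .$$

On the ball $\{d\in\mathcal V:\|d\|_N\le\sqrt{N_{\min}}\}$ we have $\psi(\alpha_0+d)\in\mathcal N_1$. So on $\mathcal E$, Taylor's formula and Lemma 2(b) yield

$$Q^{or}(\alpha_0+d)-Q^{or}(\alpha_0)\ge c\|d\|_N^2-Z\|d\|_N .$$

By (A4), the right side is positive on the boundary of the ball with probability tending to one. The convex function $Q^{or}$ then attains its minimum over $\mathcal V$ only inside the ball, where it is strictly convex. The minimizer is therefore unique and satisfies $\|d\|_N\le Z/c$.

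By Lemma 2(c), applied to each column of $X$, both score blocks at $\Theta_0$ have expected squared norm at most $CN$. By (S.3), $\xi=r(\hat\Theta^{or})-r(\Theta_0)$ satisfies $\|\xi\|^2=O_p(K_1)$. By Cauchy–Schwarz, the $\theta$-block of $X^\top\xi$ has squared norm at most $Cm\|\xi\|^2$, and the $g$-block at most $CN\|\xi\|^2$. Since $mK_1\le N$, the score bounds follow. ∎

### S3. Proof of Theorem 1

By Lemma 1, stationarity in $\eta_i$, with arbitrary centres $a$, reads

$$\sum_{j=1}^mr_{ij}(\Theta)=N\lambda_1\,\partial_\eta h_2(\theta_i;a). \tag{S.4}$$

The right side depends on $i$ only through $\theta_i$. Thus clusters with equal parameters must have equal residual sums.

In the subgroup $\mathcal G_k$ named in the theorem, choose two disjoint sets of $\lfloor|\mathcal G_k|/2\rfloor$ clusters. Each set has $J\ge N_k/3$ subjects, so $J\to\infty$. Pair the subjects across the two sets as $(l_t,l_t')$, $t=1,\dots,J$, and put

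$$\Delta_t(\alpha)=r_{l_t}(\psi\alpha)-r_{l_t'}(\psi\alpha),\qquad V(\alpha)=\sum_t\Delta_t(\alpha).$$

If $\psi\alpha$ is stationary for some centres and tuning parameters, then $V(\alpha)=0$. It therefore suffices to show, for each fixed $M$, that the probability that $V$ has a zero in $\mathcal B=\{\|\alpha-\alpha_0\|_N\le M\}$ tends to zero. For large $N$ we have $\psi\mathcal B\subset\mathcal N_1$.

Exchanging the observations within pair $t$ preserves the law of the data. For every $\alpha$, it changes the sign of $\Delta_t(\alpha)$ and leaves the other differences unchanged. So the process $V$ has the same law as $V^*=\sum_t\epsilon_t\Delta_t$, where the $\epsilon_t$ are independent fair signs, independent of the data.

*The process $V^*$ varies little on $\mathcal B$.* The dimension of $\mathcal B$ is bounded, so for fixed $\varepsilon>0$ it has an $\varepsilon$-net in $\|\cdot\|_N$ of bounded size. On $\mathcal E$, (S.3) shows that $V^*(\alpha)-V^*(\alpha_0)$ has conditional second moment at most $CM^2$ at each net point. By (S.3) and Cauchy–Schwarz, moving to the nearest net point changes $V^*$ by at most $C\varepsilon\sqrt J$. As $\varepsilon$ is arbitrary,

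$$\sup_{\alpha\in\mathcal B}|V^*(\alpha)-V^*(\alpha_0)|=o_p(\sqrt J). \tag{S.5}$$

*The value $V^*(\alpha_0)$ has order $\sqrt J$.* Use the formula for $r$ and the bounds on $\pi$ in the proof of Lemma 2. On $\mathcal E$, every survivor has $r_l(\Theta_0)\le-c$. A subject observed to fail by time $t_0$ has

$$r_l(\Theta_0)\ge1-CN^{-1}\,\#\{\text{observed failures by }t_0\}.$$

Each subject is observed to fail by $t_0\le\tau$ with probability between $c\Lambda_0(t_0)$ and $C\Lambda_0(t_0)$. Choose $t_0$ so that $\Lambda_0(t_0)$ is a sufficiently small positive constant. By Chebyshev's inequality, with probability tending to one, all these early failures have $r_l(\Theta_0)\ge0$, and at least $cJ$ pairs consist of an early failure and a survivor. In that case $\sigma^2=\sum_t\Delta_t(\alpha_0)^2\ge cJ$, while $|\Delta_t(\alpha_0)|\le C$.

Given the data, the Berry–Esseen theorem (Feller, 1971, Section XVI.5) bounds the Kolmogorov distance between $V^*(\alpha_0)/\sigma$ and the standard normal law by $6\sum_t|\Delta_t(\alpha_0)|^3/\sigma^3\le C/\sqrt J$. Hence, for every $\varepsilon>0$,

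$$P\{|V^*(\alpha_0)|\le\varepsilon\sqrt J\}\le C\varepsilon+o(1).$$

With (S.5), this shows that $V^*$ has a zero in $\mathcal B$ with probability tending to zero. The assertion about the oracle follows from Proposition 1. ∎

### S4. Proofs of Theorems 2 and 3

Write any parameter value as

$$\alpha=\hat\alpha^{or}+d,\qquad\Theta=\psi\alpha+e,\qquad e=(e_\theta,e_g,0).$$

Thus $d$ moves the centres, and $e$ records the deviations from them. Let

$$B=F(X\Theta)-F(X\hat\Theta^{or})+U^\top(\psi d+e),$$

which is nonnegative by convexity. Optimality of the oracle says that $\psi^\top U$ is a subgradient of $R$ at $\hat\alpha^{or}$. That is, $R(\alpha)-R(\hat\alpha^{or})\ge U^\top\psi d$. Therefore

$$Q_\nu(\Theta,\alpha)-Q_\nu(\hat\Theta^{or},\hat\alpha^{or})\ \ge\ B+P_\nu-\|U_\theta\|\,\|e_\theta\|-\|U_g\|\,\|e_g\|. \tag{S.6}$$

Put $\varepsilon_n=\sqrt{K_1/N_{\min}}$. By Proposition 1, the oracle centres and $\hat\gamma^{or}$ are uniformly within $O_p(\varepsilon_n)=o_p(\phi_n)$ of their true values. The assertions below hold with probability tending to one.

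**Proof of Theorem 2.** The oracle lies in $\mathcal N_{\phi_n}$, and its centres of each type are more than $b/2$ apart. For $(d,e)$ near zero, (S.2) with $t=b/2$ gives

$$P_1\ge2^{1/s}N(\kappa_1\|e_\theta\|+\kappa_2\|e_g\|).$$

By Proposition 1, $\|U_\theta\|$ and $\|U_g\|$ are $o_p(N)$, whereas $\kappa_r\to\infty$. The right side of (S.6) is thus nonnegative near zero. ∎

**Proof of Theorem 3.** Define

$$\rho^2=\|d\|_N^2+N\kappa_1\|e_\theta\|^2+N\kappa_2\|e_g\|^2,\qquad\mathcal K=\{(d,e):d\in\mathcal V,\ \rho^2\le K_1\}.$$

On $\mathcal K$, each of $d^{(k)}$, $e_\theta$ and $e_g$ has norm at most $\varepsilon_n$. So throughout $\mathcal K$, we have $\Theta\in\mathcal N_{\phi_n}$ and every centre is within $\phi_n$ of its true value. Each $\theta_i$ and $g_j$ is within $\varepsilon_n$ of its own centre and at least $b-2\phi_n\ge b/2$ from the others. Hence the nearest-centre assignments are correct throughout $\mathcal K$.

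Using $K_1\lambda_1\ge1$, $K_1N_{\min}\le N$ and $K_2\le p$, we have on $\mathcal K$

$$K_1^{-1/s}\|e_\theta\|^2\le\frac{K_1}{N\lambda_1}\le\varepsilon_n^2,\qquad K_2^{-1/s}\|e_g\|^2\le p^{-1/s}\varepsilon_n^2 .$$

Both bounds are eventually below $b^2/4$. So (S.2) with $t=b/2$ gives

$$P_2\ge2^{1/s}N(\kappa_1\|e_\theta\|^2+\kappa_2\|e_g\|^2).$$

By Taylor's formula, $B=\frac12(X\psi d+Xe)^\top H(X\psi d+Xe)$, with $H$ evaluated at a point of $\mathcal N_1$. Lemma 2 and $\|Xe\|^2\le CN\|e\|^2$ then give

$$B\ge\tfrac14(X\psi d)^\top H(X\psi d)-\tfrac12(Xe)^\top H(Xe)\ge c\|d\|_N^2-CN\|e\|^2 .$$

Since $\kappa_r\to\infty$, half of the lower bound on $P_2$ absorbs the last term. By Cauchy–Schwarz, (S.6) becomes

$$Q_2(\Theta,\alpha)-Q_2(\hat\Theta^{or},\hat\alpha^{or})\ge c\rho^2-W\rho\quad\text{on }\mathcal K,\qquad W^2=\frac{\|U_\theta\|^2}{N\kappa_1}+\frac{\|U_g\|^2}{N\kappa_2}.$$

Proposition 1 gives $W^2=O_p(1/\kappa_1+K_1/\kappa_2)=o_p(K_1)$.

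The continuous function $Q_2$ has a minimizer on the compact set $\mathcal K$. Its value there is at most its value at the oracle, so this minimizer has $\rho\le W/c<\sqrt{K_1}$. It is therefore interior to $\mathcal K$, and is a local minimizer subject to $\alpha\in\mathcal V$. By invariance under a common shift of the intercepts, it is also an unconstrained local minimizer.

Its assignments are correct, so STEP 3 solves the oracle problem and $\hat\Theta^{re}=\hat\Theta^{or}$. Finally, $\hat\Theta-\hat\Theta^{or}=\psi d+e$, so the left side of (3.2) is at most $C\rho^2\le CW^2$. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann Stat*, 10:1100–1120.

Bertsekas, D. P. (1975). Necessary and sufficient conditions for a penalty method to be exact. *Math Program*, 9:87–99.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J Am Stat Assoc*, 96:1348–1360.

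Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

Han, S.-P. and Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. *Math Program*, 17:251–269.

He, Y., Liu, D., Wang, F., Zhang, M., and Zhou, W.-X. (2024). Subgroup identification with latent factor structure. arXiv:2407.00882.

He, Y., Tu, D., Liu, L., and Zhou, L. (in press). Two-way subgroup structure learning for high dimensional clustered survival data. *Statistica Sinica*, doi:10.5705/ss.202025.0230.

He, Y., Zhou, L., Xia, Y., and Lin, H. (2023). Center-augmented $\ell_2$-type regularization for subgroup learning. *Biometrics*, 79:2157–2170.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

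Hu, X., Huang, J., Liu, L., Sun, D., and Zhao, X. (2021). Subgroup analysis in the heterogeneous Cox model. *Stat Med*, 40:739–757.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *J Am Stat Assoc*, 112:410–423.

Su, L., Shi, Z., and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, 84:2215–2264.

Tang, X., Xue, F., and Qu, A. (2021). Individualized multidirectional variable selection. *J Am Stat Assoc*, 116:1280–1296.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., Huang, M.-Y., and Lim, A. (2026a). Unsupervised learning under a general semiparametric clusterwise elliptical distribution: efficient estimation, optimal clustering, and consistent cluster selection. arXiv:2604.07917.

Teng, J.-C., Fan, S.-H., Chiang, C.-T., and Lim, A. (2026b). Optimal classification with latent clusters. arXiv:2612.18665.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

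Xu, J. and Lange, K. (2019). Power k-means clustering. *Proceedings of Machine Learning Research*, 97:6921–6931.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J Am Stat Assoc*, 101:1418–1429.
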